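# Squeeze and Count: A Short Proof That Action Elimination Q-Learning Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with many actions can save effort by learning, from an auxiliary signal, which of them to ignore. Zahavy et al. (2018) stated that Q-learning combined with a linear elimination rule converges on the valid state-action pairs, and that each invalid pair is visited at most $4\beta_t/(u-\ell)^2+1$ times. In this work, we give a simpler proof with the same constants. Convergence follows by squeezing the learner between two runs with fixed action sets. The visit bound follows from the triangle inequality in a confidence ellipsoid. The proof also handles actions that are eliminated and readmitted infinitely often, which the original argument passes over.

## 1 Introduction

In many Reinforcement Learning (RL) problems, most actions make no sense in any given state, and the environment says so as soon as one is tried. The parser of a text game is a typical source of such feedback. Zahavy, Haroush, Merlis, Mankowitz and Mannor (2018) fit a linear model to this feedback and restrict Q-learning to the actions that the model has not ruled out. Their main theoretical result, Proposition 1 of their paper, says that the two learners can safely run together.

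The original proof imports a self-normalized concentration theorem. It obtains convergence by a case distinction on whether some pair is visited finitely often. It bounds the visits through the order reversal of matrix inversion, the Sherman–Morrison formula, an estimate of the confidence width, and a sum of indicators.

In this work, we replace the last two parts with two observations.

- **Squeeze.** The Q-learning update is monotone in the table and in the action set. The learner therefore lies between two ordinary runs, both of which converge to $Q^*$.
- **Count.** An invalid pair is played only if the confidence ellipsoid contains a parameter under which it looks valid. Each earlier visit adds at least $(u-\ell)^2$ to the squared distance between that parameter and the true one, while the squared diameter is at most $4\beta_t$.

Each observation takes one paragraph to prove. We also include a short known derivation of the ellipsoid, so that beyond the hypotheses of the proposition we use only Ville's inequality and the Bellman equation.

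## 2 Related Work

**Action elimination:** The model, the algorithm and the proposition are due to Zahavy et al. (2018), as is the idea of passing to an MDP with suboptimal actions removed. We know of no other published proof of the proposition.

**Confidence sets:** The radius $\beta_t$ comes from Abbasi-Yadkori et al. (2011), who used the method of mixtures. Our Lemma 1 mixes the likelihood ratio directly. This derivation follows Kirschner et al. (2025); see also Flynn et al. (2023). Bounding a number of rounds by the diameter of a confidence set is the first step of the eluder dimension argument of Russo and Van Roy (2014). We apply that step to a single repeated pair.

**Comparison arguments for Q-learning:** Wainwright (2019) and Lee and He (2019) enclose ordinary Q-learning between upper and lower comparison processes. In our version, the comparison processes are themselves runs of Q-learning, so they need no further analysis. Starting a comparison process at every deterministic time, to avoid a starting time that depends on the future, is a standard device (see Tsitsiklis, 2020). For Robbins–Monro step sizes, changing action sets could also be treated with the stochastic approximation lemma of Singh et al. (2000), which the squeeze makes unnecessary.

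## 3 Action Elimination

Consider an MDP with $k$ actions, discount factor $0<\gamma<1$, and optimal value functions $V^*$ and $Q^*$. The state space is finite, as the original proof also requires. In round $t\ge1$, the agent plays $a_t$ in state $s_t$ and receives a reward $r_t$, an elimination signal $e_t$ and a new state $s_{t+1}$. For a set $C$ of state-action pairs, write $C(s)=\{a:(s,a)\in C\}$.

**Definition 1.** The *valid* pairs form a fixed set $G$ that contains every pair with $Q^*(s,a)=V^*(s)$. All other pairs are *invalid*.

**Definition 2.** The *admissible* pairs in round $t$ form the set $A_t$ of pairs not eliminated by rule (1) below. The agent plays an action in $A_t(s_t)$ whenever there is one.

### 3.1 Action elimination with confidence ellipsoids

States have features $x(s)\in\mathbb R^d$, and actions have unknown parameters $\theta_a^*$ with $\|\theta_a^*\|_2\le S$. For constants $\ell<u$, the mean signal $x(s)^\top\theta_a^*$ is at most $\ell$ on valid pairs and at least $u$ on invalid pairs. The observed signal satisfies

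$$e_t=x(s_t)^\top\theta^*_{a_t}+\eta_t,\qquad \mathbb E\big[\exp(z\eta_t)\mid\mathcal F_{t-1}\big]\le\exp(z^2R^2/2)\quad\text{for all } z\in\mathbb R,$$

where $\mathcal F_{t-1}$ is the history up to and including the choice of $a_t$.

Fix $\lambda>0$ and $\delta\in(0,1)$. Let $\hat\theta_{t,a}$ minimize the ridge loss

$$J_{t,a}(\theta)=\lambda\|\theta\|_2^2+\sum_{i\le t:\,a_i=a}\big(e_i-x(s_i)^\top\theta\big)^2,$$

and put

$$\bar V_{t,a}=\lambda I+\sum_{i\le t:\,a_i=a}x(s_i)x(s_i)^\top,\qquad \sqrt{\beta_{t,a}}=R\sqrt{2\log\frac{k\det(\bar V_{t,a}/\lambda)^{1/2}}{\delta}}+\sqrt\lambda\,S.$$

This is the $\beta_t(\delta/k)$ of Zahavy et al., with its dependence on the action displayed. It is nondecreasing in $t$, and the proof works equally for any larger nondecreasing sequence. The pair $(s,a)$ is eliminated in round $t$ if

$$x(s)^\top\hat\theta_{t-1,a}-\sqrt{\beta_{t-1,a}\,x(s)^\top\bar V_{t-1,a}^{-1}x(s)}>\ell. \tag{1}$$

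Write $\|v\|_V^2=v^\top Vv$ and $\Theta_{t,a}=\{\theta:\|\theta-\hat\theta_{t,a}\|^2_{\bar V_{t,a}}\le\beta_{t,a}\}$. By Cauchy–Schwarz and its equality case, the left side of (1) is the minimum of $x(s)^\top\theta$ over $\Theta_{t-1,a}$. Hence

$$(s,a)\in A_t\iff x(s)^\top\theta\le\ell\ \text{ for some }\theta\in\Theta_{t-1,a}. \tag{2}$$

We use Ville's inequality (1939): a nonnegative supermartingale with deterministic $W_0>0$ satisfies $\Pr(\sup_tW_t\ge cW_0)\le1/c$ for every $c>0$.

**Lemma 1.** *With probability at least $1-\delta$, we have $\theta_a^*\in\Theta_{t,a}$ for all $a$ and all $t\ge0$.*

*Proof.* Fix $a$ and drop it from the notation. Expanding the quadratic loss around its minimizer gives

$$J_t(\theta)=J_t(\hat\theta_t)+\|\theta-\hat\theta_t\|^2_{\bar V_t}.$$

If $R=0$, then almost surely $\|\theta^*-\hat\theta_t\|^2_{\bar V_t}\le J_t(\theta^*)\le\lambda S^2$, as required.

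If $R>0$, let $Z_t(\theta)=\exp\big((J_t(\theta^*)-J_t(\theta))/(2R^2)\big)$. This process changes only when $a_t=a$. It is then multiplied by $\exp\big((2z\eta_t-z^2)/(2R^2)\big)$, where $z=x(s_t)^\top(\theta-\theta^*)$, and this factor has conditional mean at most one. By Tonelli's theorem, the Gaussian integral

$$W_t=\int_{\mathbb R^d}Z_t(\theta)\,d\theta=\frac{(2\pi R^2)^{d/2}}{\det(\bar V_t)^{1/2}}\exp\frac{\|\theta^*-\hat\theta_t\|^2_{\bar V_t}}{2R^2}$$

is therefore a nonnegative supermartingale. With probability at least $1-\delta/k$, it stays below $kW_0/\delta$. Since $\hat\theta_0=0$ and $\bar V_0=\lambda I$, this gives, for all $t$,

$$\|\theta^*-\hat\theta_t\|^2_{\bar V_t}\le\lambda S^2+2R^2\log\frac{k\det(\bar V_t/\lambda)^{1/2}}{\delta}\le\beta_t .$$

Take a union bound over the $k$ actions. ∎

### 3.2 Concurrent Learning

In each round, a *base algorithm* receives the observed transition and a set $C$ of allowed pairs. It updates its table only on $C$ and maximizes only over allowed actions. The standard example is Q-learning (Watkins and Dayan, 1992): if $(s_t,a_t)\in C$, then

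$$Q(s_t,a_t)\leftarrow(1-\alpha_t)\,Q(s_t,a_t)+\alpha_t\Big(r_t+\gamma\max_{b\in C(s_{t+1})}Q(s_{t+1},b)\Big),\qquad\alpha_t\in[0,1]. \tag{3}$$

For fixed $n\ge0$ and $C\supseteq G$, define the *frozen run* $(Q_t^{n,C})_{t\ge n}$ as follows. It starts from the agent's memory after round $n$ and processes the agent's later transitions with the allowed set held at $C$, skipping those outside $C$. For (3), it uses the agent's step sizes. A frozen run is thus the ordinary base algorithm on the MDP $M_C$ with action sets $C(s)$.

Zahavy et al. assume that the base algorithm converges when every pair is observed infinitely often. Their proof applies this assumption to a restricted MDP from a late starting time, and we use it in the same form:

> **(H)** For each $n$ and $C$, almost surely on the event that every pair of $C$ is visited infinitely often, $Q_t^{n,C}$ converges on $C$ to the optimal Q-function of $M_C$.

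This hypothesis is silent about what an algorithm does when its allowed set changes. Some convention is necessary, since otherwise the convergence claim is false (Appendix B). We cover three.

**Definition 3.** *Action Elimination Q-learning* runs a base algorithm satisfying (H) with allowed set $A_t$ in round $t$, producing tables $Q_t$, in any of the following ways.

- **(a)** The base algorithm is (3), with arbitrary step sizes, and a single table is kept throughout.
- **(b)** The base algorithm is arbitrary, and is rerun on the stored transitions whenever $A_t$ changes. That is, $Q_t=Q_t^{0,A_t}$.
- **(c)** The base algorithm is arbitrary, and so is its response to changes of $A_t$. Here convergence is asserted on the sample paths where $A_t$ is eventually constant.

Case (a) is the tabular algorithm of Zahavy et al., and case (c) is the situation that their argument treats.

**Proposition 1** (Zahavy et al., 2018). *Suppose that, almost surely, each pair is either visited infinitely often or eliminated from some round on. Then, with probability at least $1-\delta$, Action Elimination Q-learning satisfies $Q_t\to Q^*$ on all valid pairs, and the number of visits to each invalid pair $(s,a)$ in the first $t$ rounds satisfies*

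$$T_{s,a}(t)\le\frac{4\beta_{t,a}}{(u-\ell)^2}+1\qquad\text{for all }t.$$

The proof is in Appendix A. If $\|x(s)\|_2\le L$ for all $s$, then $\det(\bar V_{t,a}/\lambda)\le(1+tL^2/\lambda)^d$, so the visit bound is $O(\log t)$. If $R=0$, the conclusions hold almost surely with $\beta_{t,a}=\lambda S^2$. Invalid pairs are then visited finitely often, so $A_t=G$ eventually and the condition in (c) holds automatically.

## 4 Summary

We proved the guarantee for Action Elimination Q-learning from the monotonicity of the update and the diameter of the confidence ellipsoid. Neither argument needs an estimate of an inverse matrix or a new analysis of stochastic approximation. The convergence argument uses only the inclusion $G\subseteq A_t$ and the visiting assumption, so it also applies to any other elimination rule with these two properties.

## Appendix A: Proof of Proposition 1

*Proof.* Work on the event of Lemma 1. Discard the null sets on which the visiting assumption fails or (H) fails for one of the countably many $(n,C)$. Taking $\theta=\theta_a^*$ in (2) shows that $G\subseteq A_t$ for all $t$.

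**Convergence.** Let $B$ be the set of pairs that are admissible infinitely often. All of them are visited infinitely often. There are finitely many pairs, so for some $n$,

$$G\subseteq A_t\subseteq B\qquad\text{for all }t>n.$$

If $G\subseteq C\subseteq B$, then $\max_{b\in C(s)}Q^*(s,b)=V^*(s)$, so $Q^*|_C$ is the unique solution of the Bellman equation of $M_C$. By (H), every frozen run with such a $C$ converges to $Q^*$ on $G$.

In case (a), for all $t\ge n$,

$$Q_t^{n,G}\le Q_t\ \text{ on }G,\qquad\qquad Q_t\le Q_t^{n,B}\ \text{ on }B.$$

Indeed, the three tables agree at $t=n$. Each later round preserves both inequalities, because only the played pair is updated and the right side of (3) is nondecreasing both in $Q|_C$ and in the set $C$. Thus $Q_t$ is squeezed to $Q^*$ on $G$. In case (b), $Q_t$ is for $t>n$ one of the finitely many $Q_t^{0,C}$ with $G\subseteq C\subseteq B$. In case (c), $Q_t=Q_t^{n,B}$ once $n$ is large enough. So $Q_t\to Q^*$ on $G$ in these cases too.

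**Visits.** Let $(s,a)$ be invalid with $T_{s,a}(t)\ge1$, and let $\tau$ be its last visit up to round $t$. By (2), some $\theta\in\Theta_{\tau-1,a}$ has $x(s)^\top\theta\le\ell$, so $x(s)^\top(\theta_a^*-\theta)\ge u-\ell$. Each of the $T_{s,a}(t)-1$ earlier visits contributes a term $x(s)x(s)^\top$ to $\bar V_{\tau-1,a}$. Since $\theta$ and $\theta^*_a$ both lie in $\Theta_{\tau-1,a}$, the triangle inequality gives

$$\big(T_{s,a}(t)-1\big)(u-\ell)^2\le\|\theta_a^*-\theta\|^2_{\bar V_{\tau-1,a}}\le4\beta_{\tau-1,a}\le4\beta_{t,a}.\qquad∎$$

## Appendix B: Admissible sets that never settle

This example explains Definition 3 and is not used in the proof.

Two states $1,2$ alternate regardless of the action, and their features are the standard basis of $\mathbb R^2$. There are two actions $a,b$. The pair $(2,a)$ is invalid and has reward $0$. The other pairs are valid and have reward $1$. Take any signal that obeys the model with $R>0$, and let the agent play the admissible action that it has tried least often in the current state.

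The features are orthogonal, so between visits to a pair the only quantity in (1) that changes is $\beta$. An admissible pair therefore stays admissible until it is played, which eventually happens. Hence the visiting assumption holds.

On the event of Lemma 1, the pair $(1,a)$ is played infinitely often. Thus $\beta_{t,a}\to\infty$, and every elimination of $(2,a)$ is eventually reversed. Yet $(2,a)$ cannot stay admissible forever, since it would then be played in a positive fraction of the rounds, contrary to the $O(\log t)$ visit bound. So every pair is visited infinitely often, while $A_t$ changes infinitely often. The learner never faces a fixed MDP, and (H) cannot be applied to it directly.

Finally, modify (3), with step sizes $1/T_{s_t,a_t}(t)$, so that it resets its allowed entries to zero whenever the allowed set changes. A frozen run resets at most once and is ordinary Q-learning afterwards, so it still converges. With allowed sets $A_t$, the table is zero on $G$ infinitely often, although $Q^*=1/(1-\gamma)$ there. The response of an arbitrary base algorithm to changes of $A_t$ therefore cannot be left entirely unrestricted.
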